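# The Cost of Sharing Attention in BERT: A Hierarchy from the Perspective of Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The attention matrices of neighbouring Transformer layers are similar, and many models therefore compute a matrix once and reuse it. In graph terms, the shared layers aggregate repeatedly over one graph. We study what is lost by doing so, and prove that the number of layers that compute attention defines a strict hierarchy. For every fixed $r$, we give a retrieval task on $n$ tokens that BERT solves exactly with $r+1$ layers, polylogarithmic width and polylogarithmic weight norms. If only $r$ layers compute attention, then at any depth and width the correlation with the answer is at most $\bar G\,\mathrm{polylog}(n)/n$, where $\bar G$ is a product of weight norms and layer normalization factors. This is optimal up to logarithmic factors. If the shared layers are non-expansive, so that they smooth without amplifying, polynomially many of them are needed to replace one attention computation. The results are unconditional, hold for bidirectional softmax attention in exact arithmetic, and allow the output to fuse all layers.

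## 1 Introduction

Every block of a Transformer (Vaswani et al., 2017) builds a weighted graph on the tokens and then aggregates over it. Shi et al. (2022) use this view to study over-smoothing in BERT (Devlin et al., 2019). They bound the contraction of a block by a factor made of its weight norms and the standard deviations in its layer normalizations. They also find that the graphs of the upper layers are nearly equal. Sharing the attention matrices of layers 5–12 moves the average GLUE score only from 83.8 to 83.4, while sharing those of layers 1–12 lowers it to 80.9.

This raises a basic question about the relationship between Transformers and graph convolutional networks: how many times must the graph be rebuilt? It is conceivable that a few graphs always suffice, provided that enough ordinary layers run on top of them. A shared layer keeps its own value matrices and feed-forward network, and a stack of shared layers can follow arbitrarily long paths. Lower bounds in terms of depth do not decide the question, because sharing leaves the depth unrestricted.

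In this paper, we show that no fixed number of graphs suffices. For each fixed $r$ we construct a function $g_r:\{0,1\}^n\to\{\pm1\}$ that a small BERT with $r+1$ layers computes exactly. For a model $f$ in which only $r$ layers compute attention, we prove
$$|\mathbb E[f(x)g_r(x)]|\le \frac{\mathrm{polylog}(n)}{n}\,\min\{\bar G,\ G^rL^{5r^2}\},$$
where $x$ is uniform and $L$ is the depth. The gains $G\le\bar G$ are built from per-block factors like that of Shi et al., together with the query–key and readout norms. In $G$, contraction by layer normalization may fully cancel the weight norms. The width does not otherwise enter.

Our contributions are the following. (*i*) We represent any number of shared softmax layers by a random walk whose steps are simple functions of the input. (*ii*) We prove a hierarchy in the number of attention computations, with a near-linear lower bound on the gain at any depth and a polynomial lower bound on the depth of non-expansive stacks. (*iii*) We give constructions showing that the number of attention computations is exact and that the bound on $\bar G$ is optimal up to logarithmic factors.

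## 2 Related Work

### 2.1 Transformer Block and Shared Attention

For $u\in\mathbb R^d$, write $|u|=\|u\|_2/\sqrt d$. Matrix norms are spectral. Layer normalization $\mathrm{LN}$ centres each row and divides it by its standard deviation, so its output rows have norm $1$.

The input is $x\in\{0,1\}^n$. Row $i$ of $H^0\in\mathbb R^{n\times d}$ is an arbitrary function of $(i,x_i)$ with $|H^0_i|\le1$. For $l=1,\dots,L$,
$$Z^l=\mathrm{LN}\Big(H^{l-1}+\sum_k\hat A^{l,k}H^{l-1}W^{VO}_{l,k}+\mathbf b_{l,0}\Big),$$
$$H^l=\mathrm{LN}\big(Z^l+\mathrm{ReLU}(Z^lW_{l,1}+\mathbf b_{l,1})W_{l,2}+\mathbf b_{l,2}\big),$$
where $k$ runs over any finite number of heads.

Certain layers $1=l_1<\dots<l_r$ are *computing layers*. Such a layer $l$ produces any finite number of attention matrices
$$\hat A_{ij}=\frac{e^{\ell_{ij}}}{\sum_{j'}e^{\ell_{ij'}}},\qquad \ell_{ij}=H^{l-1}_iW^Q(H^{l-1}_jW^K)^\top+B_{ij}.$$
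The biases $B_{ij}\in[-\infty,\infty)$ are arbitrary, with a finite entry in each row. Every head uses a matrix produced at its own layer or an earlier one. The layers that produce no matrix are *shared layers*. Masks and input-independent matrices are special cases, and they are available to all layers.

*Stage* $t$ consists of layer $l_t$ and the shared layers directly after it, and $L_t$ is its length. The variant BERT ($r$–$L$) of Shi et al. has $l_t=t$.

### 2.2 Over-smoothing and Attention Sharing

Over-smoothing in graph networks is studied by Li et al. (2018) and Oono & Suzuki (2020). For Transformers, see Dong et al. (2021), Shi et al. (2022) and Wu et al. (2024). Xu et al. (2018) relate the influence of one node on another to a random walk on a fixed graph. Our Lemma 2 follows this idea for a graph that depends on the input.

Attention is shared across layers by Xiao et al. (2019), Ying et al. (2021), Bhojanapalli et al. (2021) and Mu et al. (2024). For a simplified two-layer model, Bhojanapalli et al. show that reuse causes little error when the two matrices are already close. We know of no earlier hierarchy theorem for models that reuse attention matrices.

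### 2.3 Lower Bounds for Transformers

Hahn (2020) applies random restrictions to hard attention. Hahn & Rofin (2024) bound the sensitivity of softmax models in terms of weight norms and layer normalization. Their constant is exponential in the query–key norms after the first layer. Sanford et al. (2024) give conditional depth bounds for multi-hop tasks. Yang et al. (2025) prove a depth hierarchy for a fixed-precision model in which one network serves all lengths.

Chen et al. (2024) prove an unconditional depth hierarchy for decoders, and Ye et al. (2026) extend it to decoders with additional linear-attention layers. These arguments rely on the causal mask. Chen et al. also show that polynomial size bounds for encoders would imply new circuit lower bounds. We therefore constrain norms and leave size free.

Our proof uses the switching lemma of Håstad (1986). Protecting an address by parities goes back to Andreev (1987), and hiding a planted structure in a random restriction is an idea of Rossman (2008). Restrictions that preserve a target function while completing to the uniform distribution appear in Rossman, Servedio & Tan (2015).

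## 3 Can Depth Replace a New Graph?

We first fix the resources. Let $\sigma_{l,1},\sigma_{l,2}>0$ be the least standard deviations entering the two normalizations of layer $l$, over all tokens and inputs. Put
$$a_l=\sum_k\|W^{VO}_{l,k}\|,\qquad c_l=\frac{1+\|W_{l,1}\|\|W_{l,2}\|}{\sigma_{l,1}\sigma_{l,2}},$$
$$v_l=(1+a_l)c_l,\qquad \bar v_l=(1+a_l)\max\{1,c_l\}.$$
Thus $v_l$ is the factor $(1+s^2)(1+\sqrt\lambda hs)/(\sigma_1\sigma_2)$ of Shi et al., with each matrix given its own norm and $\sqrt\lambda$ replaced by $1$. We call a layer *non-expansive* if $v_l\le1$. Let $\beta_t\ge1$ bound $d\|W^QW^{K\top}\|$ for all matrices used in stage $t$.

The output is any $f:\{0,1\}^n\to[-1,1]$ such that, for some $\kappa\ge1$,
$$|f(x)-f(y)|\le\kappa\max_{0\le l\le L}|H^l_1(x)-H^l_1(y)|. \tag{1}$$
This covers a Lipschitz classifier on the first token. It also covers the Concat, Max and Gate Fusion of Shi et al. These multiply $\kappa$ by at most the $\ell_1$ norm of the mixing weights, $\sqrt{\min\{L,d\}}$, and $1+2\sqrt d\|\mathbf w\|_2$ for gate vector $\mathbf w$, respectively.

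**Definition 1.** Let $\bar V_t$ be the product of the $\bar v_l$ in stage $t$. Let $V_t\ge1$ be the largest product of the $v_l$ over a possibly empty run of consecutive layers in stage $t$. The *gain* and the *net gain* are
$$\bar G=\kappa\prod_{t=1}^r\bar V_t\prod_{t=2}^r\beta_t,\qquad G=\kappa\prod_{t=1}^rV_t\prod_{t=2}^r\beta_t .$$

Shared layers of small net gain can do a great deal. Suppose that $\hat A$ is the zero–one matrix of a map $\rho$ on the tokens. Apply $L$ layers to normalized states, with one head, $W^{VO}=10L\cdot I$, no biases and no feed-forward term. Then $v_l\le(10L+1)/(10L-1)$, so the product of the factors is below $2$. Token $i$ ends within $1/5$ of the initial state of token $\rho^L(i)$.

Hence one graph suffices for ordinary pointer chasing. We need a task in which the next edge is unknown until many retrieved values have been combined.

**Definition 2.** Let $\nu\ge2$ and $1\le r\le\nu/(20\log_2\nu)$ be integers. Put $N=2^\nu$ and $b=\nu^2$. The input positions, or *cells*, are arranged in levels $0,\dots,r$. Level $t$ has $m_t=\nu^{11(r-t)}$ tables of $N$ cells each. Every table has a $\nu$-bit address, which selects its *active* cell.

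- At level $0$, all addresses are zero.
- For $t\ge1$, the tables of level $t-1$ are split into $\nu m_t$ fixed groups of $b^5$ tables, one group for each address bit of level $t$. That bit is the parity of the values in the active cells of its group.

Let $\Pi_t$ be the set of active cells of level $t$. Then $\Pi_r$ is a single cell $u$, and $g_r(x)=(-1)^{x_u}$.

The condition on $r$ forces $\nu>100$ and $n\le2N\nu^{11r}\le N^2$. Constants in $O(\cdot)$ are absolute unless $r$ is said to be fixed.

## 4 Relationship between Shared Attention and Random Walks

A *cube* is a subset of $\{0,1\}^n$ obtained by fixing some cells. The other cells are *free*. The *depth* of a map on a cube is the least depth of a decision tree computing it. A *decision list of width $w$* is an ordered list of conjunctions of at most $w$ literals, each with an output. It returns the output of the first satisfied conjunction.

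Let $\Delta_i^t(x,y)\le2$ be the maximum of $|H_i^l(x)-H_i^l(y)|$ over all $l$ from $0$ to the end of stage $t$. For $t=0$, only $l=0$ is included.

**Definition 3.** A *sketch of strength $\alpha$ for stage $t$* on a cube is a random family $\tau=(\tau_1,\dots,\tau_n)$ of maps such that, for all $i$ and all $x,y$ in the cube,
$$\Pr[\tau_i(x)=\tau_i(y)]\le e^{-\alpha\Delta_i^t(x,y)}.$$
Given a set $\Pi$ of cells, token $i$ is *uninformed* if, with probability at least $1/2$, $\tau_i$ has a tree of depth at most $b$ that never queries $\Pi$. Otherwise it is *informed*.

A sketch detects changes in a state, but does not have to compute the state. This is why width and precision play no role.

### 4.1 Softmax Row vs Decision List

**Lemma 1.** *Let $0<\gamma\le1/2$. Let $\tau$ be a sketch of strength $6b\nu\beta_t/\gamma$ for stage $t-1$, in which each $\tau_i$ has depth at most $b$ with probability at least $1/2$. Fix a set $\Pi$ of cells. For each matrix $\hat A$ used in stage $t$ and each row $i$, there is a random map $\phi_i$, independent of $\tau$, whose value at $x$ specifies a token $J_i(x)$. With $\chi_i(x)=(\phi_i(x),\tau_i(x),\tau_{J_i(x)}(x))$, the following hold on the cube.*

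*(a) $\phi_i$ is a decision list of width $2b$.*

*(b) $\hat A_{ij}(x)\le e^\gamma\Pr[J_i(x)=j]$.*

*(c) $\|\hat A_i(x)-\hat A_i(y)\|_1\le16\Pr[\chi_i(x)\ne\chi_i(y)]$.*

*(d) If $i$ is uninformed, each outcome of $\phi_i$ comes with a map $J_i^\circ$ that ignores $\Pi$ and equals $J_i(x)$ whenever $J_i(x)$ is uninformed.*

We call $\phi_i$ a *sampler*.

### 4.2 Shared Layers vs Random Walk

A *walk* is a list of steps followed by a final copy of $\tau$. Each step consists of samplers for all rows of one matrix, together with its own copy of $\tau$. On input $x$, a step at token $i$ records $\chi_i(x)$ and moves to $J_i(x)$. At the last token $j$, the walk records $\tau_j(x)$ from the final copy.

We use two settings of the parameters, one for each gain.

| | accuracy $\gamma_t$ | scale $M_t$ | walks $\omega_t$ | visits $\Lambda_t$ |
|---|---|---|---|---|
| Setting I | $1/(2\nu)$ | $40\bar V_t$ | $1$ | $b$ |
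| Setting II | $1/(2L_t)$ | $40V_t$ | $L_t+1$ | $L_t+1$ |

**Lemma 2.** *Assume the hypotheses of Lemma 1 with $\gamma=\gamma_t$. In Setting I, assume also $\bar V_t\le N$. There is a random collection of $\omega_t$ walks such that, for all $i,x,y$,*
$$\Delta_i^t(x,y)\le M_t\Pr[\text{some walk started at }i\text{ has different records on }x\text{ and }y].$$
*Each walk makes at most $\Lambda_t$ visits, counting the start, except with probability $2N2^{-b}$. Given its list of matrices, its samplers and copies of $\tau$ have the distributions above.*

The scale is linear in $\bar V_t$ or $V_t$, however often the matrices are reused.

## 5 Attention Sharing in BERT

### 5.1 Theoretical Analysis

We simplify the model one stage at a time, while keeping the next active cells free. Let $q=1/(64b)$ and $p_1,\dots,p_r\in(0,1)$. Initially all cells are free. Round $t=1,\dots,r$ has two parts.

**(A)** Each free cell stays free with probability $q$, independently, and otherwise receives a uniform bit.

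**(B)** Choose a uniform free cell in each table of level $t$. These cells form $\Pi_t$ and stay free. Assign the free cells of $\Pi_{t-1}$ uniformly, subject to their groups producing the addresses of $\Pi_t$. Every other free cell stays free with probability $p_t$, independently, and otherwise receives a uniform bit.

To make (B) always defined, choose uniformly from the whole table if it has no free cell, and overwrite the first active cell of a group if none is free.

Put $S_t=\frac12Nq^tp_1\cdots p_{t-1}$. Round $t$ is *ample* if, after (A), every table of level $t$ has at least $S_t$ free cells and every group has more than $b^3$ free cells in $\Pi_{t-1}$.

**Lemma 3.** *After round $r$, assign uniform bits to the remaining free cells. The resulting input is uniform on $\{0,1\}^n$, and its active cells are the chosen sets $\Pi_t$.*

A *probe* in round $t$ is a map that sends an input to a cell, or to nothing, and has depth at most $b^2$ whenever all cells outside $\Pi_{t-1}$ are fixed. Probes $\pi_1,\dots,\pi_U$ *cover* a decision tree if, on each input $x$, every cell it queries is among $\pi_1(x),\dots,\pi_U(x)$.

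**Lemma 4.** *Fix an outcome of (A) for which round $t$ is ample. Let $T$ be a tree of depth at most $1/(8p_t)$ that is covered by $U$ probes, and suppose $\theta=U/S_t\le1/8$. After (B):*

*(a) the restricted tree has depth greater than $b$ with probability at most $2^{-b}$;*

*(b) the probability that one of the first $b$ queries on some path of the restricted tree lies in $\Pi_t$ is at most $2\theta$.*

A short walk reads too few cells to learn any address bit, so its own queries are probes. A long walk may read all of $\Pi_{t-1}$. However, by Lemma 1(d), its position depends on those cells only through its last visit to an informed token. As few tokens are informed, few probes still cover the walk. This leads to our main results.

**Theorem 5.** *There is an absolute constant $C$ such that every model with $r$ computing layers, of any depth, width and number of heads, satisfies*
$$|\mathbb E_x[f(x)g_r(x)]|\le\frac{\bar G\,(\log n)^{Cr}}{n},$$
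*where $x$ is uniform on $\{0,1\}^n$.*

**Theorem 6.** *There is an absolute constant $C$ such that every such model also satisfies*
$$|\mathbb E_x[f(x)g_r(x)]|\le\frac{G^r(\log n)^{Cr^2}}{n}\prod_{t=1}^rL_t^{3(r-t)+5}.$$

All proofs are given in Appendix A.

**Remark.** The theorems concern the real-valued output. For example, they bound the squared error from below, since $\mathbb E(f-g_r)^2\ge1-2\mathbb E[fg_r]$. They do not exclude a correct sign with margin about $1/n$, and Section 6 shows that this can occur.

### 5.2 Consequences for Depth

**Corollary 7.** *Fix $r$. Consider models with $r$ computing layers whose correlation with $g_r$ is at least a positive constant. Suppose that $\kappa$, the $\beta_t$, and the factors $\bar v_l$ of a bounded number of exceptional layers are $n^{o(1)}$.*

*(i) If all other layers have $\bar v_l=O(1)$, then $L=\Omega(\log n)$.*

*(ii) If all other layers are non-expansive, then $L\ge n^{1/(5r^2)-o(1)}$. For BERT ($r$–$L$), we have $L\ge n^{1/5-o(1)}$.*

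In (i), $\bar G\le n^{o(1)}2^{O(L)}$, and Theorem 5 applies. In (ii), $G=n^{o(1)}$, and the exponents in Theorem 6 sum to $r(3r+7)/2\le5r^2$. For BERT ($r$–$L$), only $L_r$ exceeds $1$.

## 6 Matching Constructions

**Theorem 8.** *Each of the following models can compute $g_r$ exactly, with width, feed-forward size and number of heads $(\log n)^{O(r)}$.*

*(i) A BERT with $r+1$ layers and $\bar G\le(\log n)^{O(r^2)}$.*

*(ii) A model with $r$ computing layers, two shared layers and $\bar G\le n(\log n)^{O(r^2)}$.*

*(iii) A model with $r$ computing layers and $O(\log n)$ shared layers, in which $\kappa$, the $\beta_t$ and $\bar v_1,\dots,\bar v_{r+1}$ are $(\log n)^{O(r)}$ and all later $\bar v_l$ are $O(1)$.*

The first model builds one graph for each level. The other two replace the last graph by uniform averaging, which dilutes the answer by a factor of order $n$, and then amplify it.

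For fixed $r$, part (ii) matches Theorem 5 up to logarithmic factors, and part (iii) matches Corollary 7(i). Thus no arrangement of shared layers does substantially better than averaging and amplifying. The gap between gain $n^{o(1)}$ and gain $n^{1-o(1)}$ persists for all $r=o(\sqrt{\log n/\log\log n})$.

## 7 Conclusion

We have shown that each additional attention computation makes a norm-bounded BERT strictly more expressive, even when depth and width are unrestricted and all layers are fused. On our task, removing one computation raises the required gain from polylogarithmic to nearly linear. Non-expansive shared layers cannot compensate without polynomial depth.

The results are asymptotic and concern a synthetic task, so they do not predict how many layers can share attention on a given benchmark. We do not know the optimal exponents in Theorem 6.

## A Proof

We say that a map *separates* $x,y$ if it takes different values on them. Decision trees never repeat a query along a path.

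### A.1 Preliminary Facts

**Logits.** A matrix used in stage $t$ is computed from states that precede that stage. These states have norm at most $1$, so
$$|\ell_{ij}(x)-\ell_{ij}(y)|\le\beta_t\big(\Delta_i^{t-1}(x,y)+\Delta_j^{t-1}(x,y)\big) \tag{2}$$
for every unmasked pair $(i,j)$.

**One layer.** On vectors of standard deviation at least $\sigma$, the map $\sigma\,\mathrm{LN}$ is centring followed by projection onto the ball $\{|u|\le\sigma\}$. Hence $\mathrm{LN}$ is $1/\sigma$-Lipschitz on this set. Put $\delta_i^l=|H_i^l(x)-H_i^l(y)|$ and $s_{l,k}=\|W^{VO}_{l,k}\|$. The identity
$$\hat A(x)H(x)-\hat A(y)H(y)=\hat A(x)\big(H(x)-H(y)\big)+\big(\hat A(x)-\hat A(y)\big)H(y)$$
then gives
$$\delta_i^l\le c_l\Big(\delta_i^{l-1}+\sum_ks_{l,k}\Big[\sum_j\hat A^{l,k}_{ij}(x)\delta_j^{l-1}+\|\hat A^{l,k}_i(x)-\hat A^{l,k}_i(y)\|_1\Big]\Big). \tag{3}$$

**Switching lemma** (Håstad, 1986). *Leave each variable free independently with probability $q\le1/2$, and give the others uniform values. A decision list of width $w$ then has depth at least $s$ with probability at most $(16qw)^s$.*

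The lemma is usually stated for DNFs, so we recall why the encoding proof of Razborov (1995) applies to lists. The canonical tree finds the first conjunction not yet falsified and queries its free variables. It stops if that conjunction is satisfied, and otherwise repeats. This tree computes the list.

Suppose that under a restriction $\rho$ it has a path with at least $s$ queries, and keep the first $s$. Extend $\rho$ to $\rho'$ by setting each of these variables in agreement with the conjunction for which it was queried. For each variable, note its position in that conjunction, its value on the path, and whether it is the last one kept for that conjunction. There are at most $(4w)^s$ such notes.

The first conjunction not falsified by $\rho'$ is the first one on the path. The note identifies its queried variables. Replacing their values by those on the path and repeating recovers $\rho$. Finally, $\Pr[\rho]=(2q/(1-q))^s\Pr[\rho']\le(4q)^s\Pr[\rho']$, and summing proves the bound.

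In particular, after (A), a list of width $2b$ has depth greater than $b$ with probability at most $2^{-b}$.

### A.2 Proof of Lemma 1

Write $\beta=\beta_t$ and $\Delta_i=\Delta_i^{t-1}$. The strength is at least $\beta\ge1$, so
$$\min\{1,\beta\Delta_i(x,y)\}\le2\Pr[\tau_i(x)\ne\tau_i(y)],\qquad \Delta_i(x,y)\le4\Pr[\tau_i(x)\ne\tau_i(y)]. \tag{4}$$

*Certificates.* We claim that for each $i,x$ there is a set $C_i(x)$ of at most $b$ free cells such that
$$y=x\text{ on }C_i(x)\quad\Longrightarrow\quad\Delta_i(x,y)\le\gamma/(2\beta).$$
We use an Occam argument (Blumer et al., 1987). If the claim fails, every set $C$ of at most $b$ free cells has a counterexample $y_C$. Whenever $\tau_i$ has depth at most $b$, the cells that its tree queries on $x$ form a set $C$ with $\tau_i(x)=\tau_i(y_C)$. Therefore
$$\tfrac12\le\sum_C\Pr[\tau_i(x)=\tau_i(y_C)]\le(n+1)^be^{-3b\nu}\le e^{-b\nu},$$
a contradiction. If $i$ is uninformed, the same argument over sets avoiding $\Pi$ lets us choose every $C_i(x)$ disjoint from $\Pi$.

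*The sampler.* Fix the row $i$, omit masked keys, and write $\ell_j=\ell_{ij}$. For each key $j$ and each point $x'$ of the cube, form the conjunction "$y=x'$ on $C_i(x')\cup C_j(x')$", with output $(j,\ell_j(x'))$.

Let $\tilde\ell_j(y)$ be the largest value $\ell_j(x')$ among the conjunctions for $j$ that $y$ satisfies. Taking $x'=y$, and using (2), we get
$$\ell_j(y)\le\tilde\ell_j(y)\le\ell_j(y)+\gamma.$$

Draw independent standard Gumbel variables $\zeta_j$, and sort all conjunctions by decreasing $\ell_j(x')+\zeta_j$. Almost surely there is no tie between different keys. The resulting list is
$$\phi_i(y)=(J,\tilde\ell_J(y)),\qquad J=J_i(y)=\arg\max_j\big(\tilde\ell_j(y)+\zeta_j\big).$$
This proves (a). The Gumbel-max identity gives $\Pr[J=j]=e^{\tilde\ell_j}/\sum_{j'}e^{\tilde\ell_{j'}}$, which proves (b).

If $i$ and $j$ are both uninformed, then $\tilde\ell_j$ ignores $\Pi$. The maximizer over uninformed keys is thus a map $J_i^\circ$ as in (d). If there is no such key, any constant map will do.

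*Changes of the row.* Let $\mathbf e_j$ be the standard basis of $\mathbb R^n$, and put
$$\psi(y)=\mathbb E\big[e^{\ell_J(y)-\tilde\ell_J(y)}\mathbf e_J\big].$$
Then $\hat A_i=\psi/\|\psi\|_1$ and $\|\psi\|_1\ge e^{-\gamma}\ge1/2$.

Use the same Gumbel variables for $x$ and $y$. If $\phi_i$ separates them, the two vectors inside the expectation differ by at most $2$ in $\ell_1$ norm. Otherwise they differ by at most $\min\{1,|\ell_J(x)-\ell_J(y)|\}$. By (2) and (4), this is at most four times the probability, over $\tau$, that $(\tau_i,\tau_J)$ separates $x,y$. Hence
$$\|\psi(x)-\psi(y)\|_1\le4\Pr[\chi_i(x)\ne\chi_i(y)].$$
Normalization increases the distance by a factor of at most $2/\|\psi(x)\|_1\le4$. This proves (c). ∎

### A.3 Proof of Lemma 2

Write $\gamma=\gamma_t$. Let $c_l'=\max\{1,c_l\}$ in Setting I and $c_l'=c_l$ in Setting II. We define a random walk $w^l$ for every $l$ from $l_t-1$ to the end of the stage, and write $w_i^l(x)$ for its record from token $i$.

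The walk $w^{l_t-1}$ has no steps. At layer $l$, make an independent choice.

- With probability $1/(1+e^\gamma a_l)$, set $w^l=w^{l-1}$.
- With probability $e^\gamma s_{l,k}/(1+e^\gamma a_l)$, prepend a step for $\hat A^{l,k}$, using fresh samplers and a fresh copy of $\tau$. In this case $w_i^l(x)=(\chi_i(x),w^{l-1}_{J_i(x)}(x))$.

Fix $x,y$, and let $z_i^l=\Pr[w_i^l(x)\ne w_i^l(y)]$. We claim that $\delta_i^l\le\mu_lz_i^l$, where
$$\mu_{l_t-1}=20,\qquad\mu_l=\max\{20,\ c_l'(1+e^\gamma a_l)\mu_{l-1}\}.$$
At the start, (4) gives the stronger bound $\Delta_i^{t-1}\le20z_i^{l_t-1}$.

For the induction, condition on the choice of head $k$, and let $\mathcal S$ be the event that $\chi_i$ separates $x,y$. By Lemma 1, the square bracket in (3) is at most
$$e^\gamma\,\mathbb E\,\delta^{l-1}_{J_i(x)}+16\Pr[\mathcal S].$$
On $\mathcal S$, use $\delta^{l-1}_j\le2$. Off $\mathcal S$, use the induction hypothesis and the independence of $w^{l-1}$ from the new step. The bracket is then at most
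$$(2e^\gamma+16)\Pr[\mathcal S]+e^\gamma\mu_{l-1}\Pr\big[\mathcal S^c,\ w^{l-1}_{J_i(x)}(x)\ne w^{l-1}_{J_i(x)}(y)\big].$$
We have $2e^\gamma+16\le20\le\mu_{l-1}$, and $J_i(x)=J_i(y)$ off $\mathcal S$. So this is at most $e^\gamma\mu_{l-1}$ times the conditional probability that $w_i^l$ separates $x,y$. Substitution into (3) gives $\delta_i^l\le c_l'(1+e^\gamma a_l)\mu_{l-1}z_i^l$, which proves the claim.

*Setting I.* The first option above gives $z_i^l\ge z_i^{l-1}/(1+e^\gamma a_l)$. Since $c_l'\ge1$, the product $\mu_lz_i^l$ is nondecreasing in $l$. The last walk alone therefore controls $\Delta_i^t$.

As $e^\gamma\le1+1/\nu$, Bernoulli's inequality gives
$$\prod_lc_l'(1+e^\gamma a_l)\le\bar V_t^{1+1/\nu}\le2\bar V_t.$$
Thus $\mu_l\le M_t$. If $X$ is the number of steps, then $\mathbb E2^X\le\prod_l(1+e^\gamma a_l)\le2N$. Hence $\Pr[X\ge b]\le2N2^{-b}$.

*Setting II.* Unrolling the recursion gives $\mu_l\le20e^{\gamma L_t}V_t\le M_t$. Take all $L_t+1$ walks. Each has at most $L_t$ steps. ∎

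### A.4 Proof of Lemma 3

Draw the coins that decide which cells stay free, and the sets $\Pi_t$, before drawing any values. Until its active cell is chosen, each table of a positive level is treated symmetrically and independently of all other tables. The chosen addresses are therefore independent and uniform.

Condition on these coins and addresses. The input can be generated by drawing a uniform string and resetting one designated active cell in each group to obtain the required parity. The designated cell is the first free one at the time of (B), or the first one if none is free. Thus the input is uniform among the strings with the chosen addresses.

For any choice of addresses, this set of strings is given by one parity constraint per group, on disjoint sets of cells. These sets all have the same size and partition $\{0,1\}^n$. ∎

### A.5 Proof of Lemma 4

Every group has a free active cell, so (B) has the following equivalent description. Draw $x$ uniformly from the current cube, conditioned on its level-$t$ addresses selecting free cells, and let $\Pi_t$ be those cells. Independently, let $R$ contain each free cell outside $\Pi_{t-1}$ with probability $p_t$. Fix all free cells outside $R\cup\Pi_t$ according to $x$. Given the new cube, $x$ is uniform on it.

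Let $Y$ and $Y'$ count the cells of $\Pi_t$ and of $R$ that $T$ queries on $x$.

Fix $j\le b$ probes and all values outside $\Pi_{t-1}$. The probes together read at most $b^3$ cells of $\Pi_{t-1}$, which leaves an unread free cell in every group. Before the conditioning, the address vector is therefore uniform and independent of the values of these probes. The conditioning concerns only the addresses, so this independence persists, and the addresses become uniform on the product of the sets of free cells.

Any $j$ given distinct cells all lie in $\Pi_t$ with probability at most $S_t^{-j}$. Summing over $j$-tuples of probes gives $\mathbb E\binom Yj\le\theta^j$. Since $R$ is independent of $x$,
$$\mathbb E\Big[\binom Yj\binom{Y'}{j'}\Big]\le\theta^j8^{-j'}\qquad(j\le b).$$

A node that makes the $k$th query on a path of the restricted tree is reached by $x$ with probability $2^{-(k-1)}$. Hence the probability in (a) is at most
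$$2^b\Pr[Y+Y'\ge b]\le2^b\sum_{j=0}^b\theta^j8^{-(b-j)}\le(b+1)4^{-b}\le2^{-b}.$$
In the same way, the probability in (b) is at most
$$\sum_{k=1}^b2^{k-1}\Pr[Y\ge1,\ Y+Y'\ge k]\le\sum_{k=1}^b2^{k-1}\sum_{j=1}^k\theta^j8^{-(k-j)}\le\theta\sum_{k\ge1}k4^{-(k-1)}\le2\theta.\qquad∎$$

### A.6 Proof of Theorems 5 and 6

We use Setting I for Theorem 5 and Setting II for Theorem 6.

**Step 1: Parameters.** Put $\beta_{r+1}=\kappa$ and $L_{r+1}=1$, and take $\gamma_{r+1}$ from the table. Define
$$\alpha_t=\frac{6b\nu\beta_{t+1}}{\gamma_{t+1}},\qquad K_t=\lceil M_t\alpha_t\rceil,\qquad D_t=3bK_t\omega_t\Lambda_t,\qquad p_t=\frac1{8D_t},$$
$$P_t=\frac{nD_t}{S_t}=\frac{2n}{N}(64b)^t8^{t-1}D_1\cdots D_t.$$
Then $1\le P_1\le\dots\le P_r$, and
$$P_r\le\nu^{O(r)}\bar G\quad\text{(Setting I)},\qquad P_t\le\nu^{O(r)}G\prod_{s\le t}L_s^2L_{s+1}\quad\text{(Setting II)}. \tag{5}$$
If $P_r>n$, the claimed bound exceeds $1$ for a suitable $C$. We may thus assume $D_t\le S_t\le N$ for all $t$. In particular, $S_t\ge100b$, $K_t\omega_t\Lambda_t\le N$, and in Setting I also $\bar V_t\le N$.

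**Step 2: The sketches.** Run the restriction with these $p_t$. Let $\mathcal E_t$ be the event that rounds $1,\dots,t$ succeed, in the sense defined below. On $\mathcal E_t$, we construct a sketch $\tau^t$ of strength $\alpha_t$ for stage $t$ on the cube left after round $t$.

Let $\eta_t$ be the probability, over this sketch, that some $\tau_i^t$ has depth greater than $b$. Let $I_t$ be the number of tokens informed about $\Pi_t$. Both are functions of the restriction, and we set them to $0$ off $\mathcal E_t$.

For $t=0$, take $\tau_i^0(x)=x_i$. This sketch has every strength, with $\eta_0=0$ and $I_0=m_0$.

Define
$$\theta_t=\frac{D_t}{S_t}\quad\text{(Setting I)},\qquad\theta_t=\frac{D_t\Lambda_t(1+I_{t-1})}{S_t}\quad\text{(Setting II)}.$$
Round $t$ *succeeds* if it is ample, $\eta_{t-1}\le1/2$ and $\theta_t\le1/8$.

On $\mathcal E_{t-1}\cap\{\eta_{t-1}\le1/2\}$, apply Lemma 2 to $\tau^{t-1}$ with $\Pi=\Pi_{t-1}$. Take $K_t$ independent collections of walks, drawn independently of round $t$. Let $\tau_i^t$ consist of all their records from token $i$. Then
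$$\Pr[\tau_i^t(x)=\tau_i^t(y)]\le\big(1-\Delta_i^t(x,y)/M_t\big)^{K_t}\le e^{-\alpha_t\Delta_i^t(x,y)},$$
and this remains true on the smaller cube.

**Step 3: Trees and probes.** Call the draw *regular* if every walk makes at most $\Lambda_t$ visits and, after (A), all its samplers and all maps in its copies of $\tau^{t-1}$ have depth at most $b$. By Lemma 2 and the switching lemma, the probability of an irregular draw, given the earlier rounds, is at most
$$K_t\omega_t\big(2N2^{-b}+\Lambda_t\eta_{t-1}+\Lambda_tn2^{-b}\big)\le N\eta_{t-1}+2N^32^{-b}. \tag{6}$$

Fix a regular draw, and fix a tree of depth at most $b$ for each of these maps. At each visit, a walk evaluates at most three maps, which are determined by the visit number and the current token. So $\tau_i^t$ has a tree $T_i$ of depth at most $D_t$. Each query of $T_i$ is specified by a walk, a visit number, one of three maps, and a query number at most $b$. There are at most $D_t$ such specifications.

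We claim that $T_i$ is covered by at most $\theta_tS_t$ probes.

In Setting I, finding the current token takes at most $b(b-1)$ queries, and finding the specified cell takes at most $b$ more. Each specification is therefore a probe.

In Setting II, let $i_0=i,i_1,\dots$ be the tokens visited by a walk on input $x$, and consider visit $s$. Let $s'\le s$ be the last visit to an informed token, with $s'=0$ if there is none. Over all inputs, the pair $(s',i_{s'})$ takes at most $\Lambda_t(1+I_{t-1})$ values.

If $s'=s$, this pair gives $i_s$. Otherwise $i_{s'+1},\dots,i_s$ are all uninformed. By Lemma 1(d), $i_s$ is then obtained from $i_{s'}$ by one sampler followed by maps $J^\circ$, which ignore $\Pi_{t-1}$.

For each specification and each possible pair, define a map that follows this rule on every input and returns the specified cell. It returns nothing where the rule is undefined. Once the cells outside $\Pi_{t-1}$ are fixed, it needs at most $b$ queries for the sampler and $b$ for the specified tree. It is thus a probe. These probes cover $T_i$, which proves the claim.

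**Step 4: Recursions.** Put $\varepsilon=N^{-4}$. By (6) and Lemma 4(a) for all $n$ tokens, the probability that $\mathcal E_t$ holds and that either the draw is irregular or some restricted $T_i$ has depth greater than $b$ is at most
$$\xi_t=N\,\mathbb E\eta_{t-1}+N^42^{-b}.$$
In particular $\mathbb E\eta_t\le\xi_t$. Since $2^{-b}=N^{-\nu}$ and $r+8\le\nu$, induction gives $\xi_t\le tN^{t+3}2^{-b}\le\varepsilon$.

Adding Lemma 4(b), we obtain for each $i$
$$\Pr\big[\mathcal E_t,\ \tau_i^t\text{ has no tree of depth}\le b\text{ avoiding }\Pi_t\big]\le2\,\mathbb E\theta_t+\varepsilon, \tag{7}$$
where the probability is over the restriction and the sketch. By Markov's inequality,
$$\mathbb EI_t\le2n(2\,\mathbb E\theta_t+\varepsilon)\le4n\,\mathbb E\theta_t+1.$$

In Setting I, $n\theta_t=P_t$. In Setting II, $n\theta_1=P_1\Lambda_1(1+m_0)$, and for $t\ge2$,
$$n\,\mathbb E\theta_t\le P_t\Lambda_t(2+4n\,\mathbb E\theta_{t-1}).$$
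This gives $n\,\mathbb E\theta_t\le2m_0\prod_{s\le t}6P_s\Lambda_s$.

Let $\Theta=\max_t\mathbb E\theta_t$. By (5),
$$n\Theta\le\nu^{O(r)}\bar G\quad\text{(Setting I)},\qquad n\Theta\le\nu^{O(r^2)}G^r\prod_tL_t^{3(r-t)+5}\quad\text{(Setting II)}. \tag{8}$$
For the last exponent, $L_t$ occurs once through $\Lambda_t$, with exponent $2(r-t+1)$ through the factors $L_s^2$, and with exponent at most $r-t+2$ through the factors $L_{s+1}$.

**Step 5: Success probability.** After (A) in round $t$, the number of free cells in a table of level $t$ is binomial with mean $2S_t\ge200b$. Given $\mathcal E_{t-1}$, the number of free active cells in a group of level $t-1$ is binomial with mean $qb^5\ge4b^3$. By Chernoff's bound, the probability that $\mathcal E_{t-1}$ holds and round $t$ is not ample is at most $2n2^{-b}\le\varepsilon$.

Markov's inequality for $\eta_{t-1}$ and $\theta_t$ now gives
$$\Pr[\mathcal E_r^c]\le r(3\varepsilon+8\Theta).$$

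**Step 6: The answer cell.** Complete the restriction to an input $x$, which is uniform by Lemma 3. Let $x'$ be $x$ with the cell of $\Pi_r$ flipped. The map $x\mapsto x'$ is an involution that reverses $g_r$, so
$$2|\mathbb E[fg_r]|\le\mathbb E|f(x)-f(x')|.$$

On $\mathcal E_r$, both inputs lie in the final cube. Since $\alpha_r\ge\kappa$, (1) gives
$$|f(x)-f(x')|\le2\min\{1,\kappa\Delta_1^r(x,x')\}\le4\Pr[\tau_1^r(x)\ne\tau_1^r(x')].$$
A tree that avoids $\Pi_r$ cannot separate $x,x'$. By (7),
$$\mathbb E|f(x)-f(x')|\le2\Pr[\mathcal E_r^c]+4(2\Theta+\varepsilon)=O\big(r(\Theta+n^{-2})\big).$$
Both theorems now follow from (8). ∎

### A.7 Proof of Theorem 8

**States.** We use states $(u,-u)$, and every update writes opposite values to the two halves. All vectors are then centred, and $\mathrm{LN}$ fixes those in which $u$ is a sign vector. A bit $z$ is stored as $(-1)^z$. A position is coded by $2\nu$ signs, $\nu$ for the table and $\nu$ for the address.

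The vector $u$ holds:

- the token's own bit and position;
- $m_0$ query registers of $2\nu$ signs each;
- an inbox of $m_0$ signs;
- a match register of $2\nu$ signs and a flag;
- at least one padding coordinate equal to $1$.

We can take $d=O(\nu m_0)$ to be a multiple of $m_0$, with $d/m_0\ge2\nu$. Initially the queries hold the positions of $\Pi_0$, and the inbox, match register and flag are all ones.

**Attention.** Head $k\le m_0$ has logit equal to $2\nu$ times the inner product of query $k$ with the key's position. The addressed token leads all others by at least $4\nu$, so the others have total weight at most $ne^{-4\nu}\le N^{-3}$.

The head adds the attended bit to inbox entry $k$, and the bias removes the old value $1$. The standard deviation is at least $1-2N^{-3}$. After normalization, every coordinate is within $3N^{-3}$ of its intended sign.

**Feed-forward layer.** Consider any sign-valued function of a signed sum of at most $d$ of these coordinates. Examples are copies, constants, parities and conjunctions. The sum is within $1/4$ of its intended integer value. A piecewise linear function that is constant within $1/4$ of each relevant integer therefore computes the function exactly, using $O(d)$ ReLUs.

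Further ReLUs cancel the residual, through the identity $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. Thus every coordinate of the next state can be set exactly to such a function. This uses $O(d^2)$ units and matrix entries of size $O(1)$, and gives $\sigma_{l,2}=1$. Hence $\bar v_l$ and $\beta_t$ are at most $d^{O(1)}=\nu^{O(r)}$.

**(i)** Layer $t\le r$ reads $\Pi_{t-1}$, writes the positions of $\Pi_t$ into the first $m_t$ queries, and resets the inbox. Each new query sign is a constant or the parity of a group. Layer $r+1$ reads the answer and writes it to the flag. The output is the flag of token $1$, with $\kappa=\sqrt d$.

**(ii)** Keep the first $r$ layers. In layer $r$, also write to the match register the coordinatewise product of the token's position and the position of the answer cell. These signs are again parities.

Layer $r+1$ has zero value matrices. It sets the flag to $-1$ if all match signs are $1$ and the token's own sign is $-1$, and to $1$ otherwise.

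Layer $r+2$ uses the uniform attention matrix to replace one inbox entry by the mean flag, and has no feed-forward term. Let $u_*$ be that entry and $u_0$ a padding coordinate. After normalization, $u_0\ge1$ and $u_*/u_0=1-\lambda$, where $\lambda=0$ if $g_r=1$ and $\lambda=2/n$ if $g_r=-1$. Clipping $1-n(u_0-u_*)$ to $[-1,1]$ gives $g_r$, with $\kappa\le n\sqrt{2d}$.

**(iii)** After layer $r+2$, append $\lceil\log_2n\rceil-1$ layers with zero value matrices whose feed-forward term adds $u_*-u_0$ to $u_*$. Normalization preserves ratios, so each layer doubles $\lambda$. At the end, $\lambda=0$ or $\lambda\in[1,2)$.

Throughout, $|u_*|\le u_0$, and all coordinates other than $\pm u_*$ have modulus $u_0\ge1$. All standard deviations are therefore at least $1/2$, and $\bar v_l=O(1)$ for $l\ge r+2$. Clipping $1-2(u_0-u_*)$ to $[-1,1]$ gives $g_r$, with $\kappa\le2\sqrt{2d}$. ∎
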